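# Stability of Persistence Matching Diagrams in All Homological Degrees via Random Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistence matching diagram records which topological features of a subset correspond to which features of the full dataset. These diagrams are known to be stable in degree 0. We determine how stable they can be in higher degrees. No deterministic matching that pairs a dataset with itself in the obvious way is continuous, even for planar point clouds. Randomization removes this obstruction for arbitrary morphisms of persistence modules. We construct an additive partial matching that is bottleneck stable with high probability. We also construct a random matching for which an $\varepsilon$-perturbation displaces, on average, $O(n\varepsilon/t)$ matched pairs by more than $t$, where $n$ counts only the bars longer than $t/10$. Both bounds are optimal up to constants, and both constructions extend the 0-dimensional diagram. Averaging the second one gives a deterministic weighted diagram with the optimal Hölder exponent $1/p$ in the $p$-Wasserstein distance, for every $1<p<\infty$.

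## 1. Introduction

Training sets, landmarks and bootstrap samples are subsets $X$ that stand in for a larger dataset $Z$. To assess such a subset, one would like to know which of its topological features account for which features of $Z$. Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz [1] answer this question for connected components. The inclusion $X\subseteq Z$ induces a morphism of persistent homology, and their *matching diagram* displays a partial matching between the two barcodes derived from this morphism. The diagram is stable under perturbations of the pair $(X,Z)$ [2]. Higher homological degrees are left in [1] for future work.

Regarding higher degrees, several matchings are available. The induced matching of Bauer and Lesnick [3] underlies cycle registration [4], Betti matching [5] and mixup barcodes [6]. Block functions [7] and additive partial matchings [8] were introduced to respect direct sums. When the morphism is *bar-to-bar*, that is, a direct sum of morphisms between single intervals, the matching can be read from the decomposition. See [9, 10] for sufficient conditions.

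Much less is known about stability. The barcodes of the image, kernel and cokernel are stable [11], but they do not pair the bars of $X$ with those of $Z$. The closest result we know is due to Delgado-Garrido, Salbu, Torras-Casas and Gonzalez-Diaz [12]. They note that the matching of [8] is unstable, and define instead a stable three-parameter module, which is rectangle decomposable for bar-to-bar morphisms. Together with Bjerkevik's theorem [13], this gives stability of the matching when *both* morphisms being compared are bar-to-bar. However, an arbitrarily small perturbation can destroy that property.

In this paper, we consider arbitrary morphisms and prove three results.

1. **Deterministic matchings are never continuous** (Theorems 3.2 and 3.3). The only assumption is that identity morphisms receive the identity matching. The obstruction occurs for Vietoris–Rips filtrations of Euclidean point clouds in every degree $q\ge1$.
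2. **A random grid gives an additive and stable matching** (Theorem 4.3). For $\varepsilon$-interleaved morphisms with $n$ bars in total, the bottleneck distance between the diagrams exceeds $t$ with probability at most $8n\varepsilon/t$. This order is optimal for additive constructions.
3. **There is a matching with optimal stability per bar** (Theorem 5.1, the main result). The expected number of pairs displaced by more than $t$ is at most
$$C\,\frac{\varepsilon}{t}\;\#\{\text{bars longer than }t/10\},$$
with $C$ an absolute constant. Thus the bound ignores short bars and remains informative when there are many long ones. No randomized or weighted matching improves it by more than a constant factor.

The third result implies $W_p^p\le C_p\,\varepsilon\sum_I|I|^{p-1}$, where $I$ ranges over the bars. This has the form of the Wasserstein stability theorem for ordinary persistence diagrams in [14].

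Several ideas come from earlier work. Our obstruction uses monodromy of persistence diagrams, studied by Cerri, Ethier and Frosini [15] and later in [16, 17]. Randomization was used to stabilize other outputs of persistence in [18, 19]. Randomly shifted dyadic grids and random scales are standard tools in metric embeddings [20, 21], and random grid translations are applied to multiparameter persistence in [22]. The ranks we attach to boxes combine the block functions of [7] with the rectangle measures of [23].

We fix notation in Section 2 and present the obstruction in Section 3. Sections 4 and 5 contain the two constructions. In Section 6, we return to subsets of datasets and discuss computation. Section 7 lists open questions, and the longer proofs are collected in Appendix A.

## 2. Matchings between barcodes induced by persistence morphisms

### 2.1. Background

#### 2.1.1. Persistence modules

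We fix a field $\Bbbk$. A *persistence module* $V$ is a finite direct sum of interval modules $\kappa_I$ with $I=[a,b)$ bounded. The main example is $\mathrm{PH}_q(Z)$, the reduced $q$-dimensional homology of the Vietoris–Rips filtration of a finite metric space $Z$, where a simplex enters at its diameter. We write $m^V(I)$ for the multiplicity of $I$ in the barcode of $V$, and $m^V(P)$ for the number of bars in a set $P$ of intervals.

We identify $[a,b)$ with the point $(a,b)\in\mathbb R^2$ and order intervals coordinatewise. There is a nonzero morphism $\kappa_I\to\kappa_J$ exactly when $J\le I$ and $I\cap J\neq\emptyset$. Hence, if $S$ is a down-closed set of intervals, the sum $V^S$ of the summands with bars in $S$ is independent of the decomposition and is preserved by morphisms. Two such submodules are $\mathrm{Im}_aV$, spanned by the bars with birth $\le a$, and $\mathrm{Ker}_bV$, spanned by the bars with death $\le b$.

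#### 2.1.2. Interleavings

Morphisms $f\colon V\to U$ and $f'\colon V'\to U'$ are *$\varepsilon$-interleaved* if there are $\varepsilon$-interleavings between $V$ and $V'$ and between $U$ and $U'$ that commute with $f$ and $f'$. We denote both by $(\phi,\psi)$. Notice that $\phi$ sends $(\mathrm{Im}_aV)_t$ into $(\mathrm{Im}_{a+\varepsilon}V')_{t+\varepsilon}$, and likewise for $\mathrm{Ker}$.

When comparing $f$ and $f'$, we write $n$ for the total number of bars of $V,U,V',U'$, and $n(t)$ for the number of those longer than $t$.

### 2.2. Matching diagrams and their distances

A *weighted matching* between $V$ and $U$ is a function $\mathcal M(I,J)\ge0$ such that
$$\sum_J\mathcal M(I,J)\le m^V(I),\qquad \sum_I\mathcal M(I,J)\le m^U(J).$$
It is a *partial matching* if its values are integers. We identify $\mathcal M$ with its *matching diagram*, which has mass $\mathcal M([a,b),[c,d))$ at the point $(a,b,c,d)\in\mathbb R^4$. The unmatched bars are determined by $\mathcal M$ and the two barcodes.

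An *alignment* $\gamma$ of two diagrams transports part of the mass of the first onto part of the mass of the second. Transport from $x$ to $x'$ has cost $\|x-x'\|_\infty$. Mass at $(I,J)$ that is left out, in either diagram, has cost $|I\cap J|/2$. This convention reflects the fact that a morphism $\kappa_I\to\kappa_J$ is $|I\cap J|$-interleaved with the zero morphism between the same modules.

Let $N_\gamma(t)$ be the total mass with cost greater than $t$. The bottleneck and Wasserstein distances are
$$d_B=\inf\{t: N_\gamma(t)=0\text{ for some }\gamma\},\qquad W_p^p=\inf_\gamma\int_0^\infty p\,t^{p-1}N_\gamma(t)\,dt .$$

A morphism $h$ is *bar-to-bar* if it is a direct sum of nonzero morphisms $\kappa_I\to\kappa_J$ and of morphisms $\kappa_I\to0$ and $0\to\kappa_J$. The multiplicities of the summands of the first kind form a partial matching $\mathcal M_h$. The morphism $\mathrm{PH}_0(X)\to\mathrm{PH}_0(Z)$ is always bar-to-bar, and its matching is the block function $\mathcal M_X^Z$ of [1]; see [2, Section 4].

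A *rule* assigns a weighted matching to every morphism, and assigns the identity matching to every identity morphism. A *randomized rule* assigns a random partial matching, with the same requirement. Its expectation is a rule.

## 3. An obstruction to the stability of matching diagrams

In this section, we construct a loop of morphisms along which two bars of the domain exchange places while the codomain stays fixed.

**Example 3.1.** For $(\alpha,\beta)\in[-1,1]^2$, let $V(\alpha,\beta)$ be the following subquotient of the constant module $\Bbbk^2=\langle e_1,e_2\rangle$. It is generated by $e_1+e_2$ at time $\alpha$ and by $e_2$ at time $0$. The relation $e_1=0$ is imposed at time $10+\beta$, and $e_2=0$ at time $10$. Its bars are
$$[\alpha,10+\beta),\quad [0,10)\qquad\text{if }\alpha\ge0,$$
$$[\alpha,10+\max\{\beta,0\}),\quad [0,10+\min\{\beta,0\})\qquad\text{if }\alpha\le0 .$$

Let $(\alpha,\beta)$ run counterclockwise at unit speed along the boundary of the square, starting at $(-1,-1)$, with parameter $\theta\in[0,8]$. The identity of $\Bbbk^2$ induces morphisms
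$$f_\theta\colon V(\alpha,\beta)\to V(-1,-1),$$
as well as a $|\theta-\theta'|$-interleaving between $f_\theta$ and $f_{\theta'}$. Both $f_0$ and $f_8$ are the identity.

We label the bars of the domain $I_\theta$ and $K_\theta$. In the coordinates (birth, death $-\,10$), they move linearly between these positions:

| $\theta$ | 0 | 1 | 2 | 4 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $I_\theta$ | $(0,-1)$ | $(0,-1)$ | $(1,-1)$ | $(1,1)$ | $(-1,1)$ | $(-1,0)$ | $(-1,0)$ |
| $K_\theta$ | $(-1,0)$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $(0,-1)$ |

Thus $\|I_\theta-K_\theta\|_\infty=1$ for all $\theta$, while $I_8=K_0$ and $K_8=I_0$.

**Theorem 3.2.** *Let $\mathcal R$ be any rule.*

1. *The map $\theta\mapsto\mathcal R_{f_\theta}$ is discontinuous for $d_B$. If $\mathcal R$ takes integer values, it is also discontinuous for every $W_p$.*
2. *Let $0<\varepsilon<t$ and let $n$ be a positive multiple of $8$. There are $\varepsilon$-interleaved morphisms $f,f'$ with $n$ bars in total, all of length between $16t$ and $24t$, such that every alignment of $\mathcal R_f$ and $\mathcal R_{f'}$ satisfies*
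$$N_\gamma(t)\ge \frac{n\,\varepsilon}{144\,t}.$$

*Proof.* Let $h(\theta)$ be the mass at $(I_\theta,I_0)$ that $\mathcal R$ assigns to the direct sum of $\nu$ copies of $f_\theta$. Then $h(0)=\nu$ and $h(8)=0$.

Suppose $|\theta-\theta'|<1/2$. In the diagram for $\theta'$, the only point that can lie within distance $1/2$ of $(I_\theta,I_0)$ is $(I_{\theta'},I_0)$. Leaving mass out costs at least $4$. By this observation and its symmetric version, every alignment satisfies
$$N_\gamma(1/2)\ge|h(\theta)-h(\theta')|.\tag{1}$$
Since $h$ is not locally constant, the first claim follows by taking $\nu=1$.

For the second claim, put $\nu=n/8$ and $\varepsilon_0=\varepsilon/(2t)<1/2$. Divide $[0,8]$ into $\lceil 8/\varepsilon_0\rceil\le9/\varepsilon_0$ equal steps. On one of them, $h$ changes by at least $\nu\varepsilon_0/9$. Apply (1) and rescale time by $2t$. ∎

The second claim also bounds $\mathbb E N_\gamma(t)$ for randomized rules, under any coupling, because the expectation of a random alignment is an alignment of the expected diagrams.

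One might hope to avoid the obstruction by using the geometry of the data. The next result, proven in A.1, excludes this.

**Theorem 3.3.** *For every $q\ge1$, there are finite Euclidean point clouds $X_\theta\subseteq Z_\theta\subset\mathbb R^{q+1}$, for $\theta\in[0,8]$, whose points move at bounded speed, and a constant $c>0$ with the following property. Choose any weighted matchings $\mathcal M_\theta$ between $\mathrm{PH}_q(X_\theta)$ and $\mathrm{PH}_q(Z_\theta)$, equal to the identity whenever $X_\theta=Z_\theta$. Then $\theta\mapsto\mathcal M_\theta$ is discontinuous for $d_B$. Moreover, for each $0<\varepsilon\le1/10$, there are $\theta,\theta'$ with $|\theta-\theta'|\le\varepsilon$ and $W_p(\mathcal M_\theta,\mathcal M_{\theta'})\ge c\,\varepsilon^{1/p}$ for all $p\geq 1$.*

**Example 3.4.** Stability also forces us to allow pairs $(I,J)$ with $J\not\le I$. Let $V$ and $U$ be generated by $e_1+e_2$ at time $-\varepsilon$ and by $e_2$ at time $0$. Kill $e_1,e_2$ at times $4,3$ in $V$ and at times $1,2$ in $U$.

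For $\varepsilon=0$, the natural morphism $V\to U$ is bar-to-bar and matches $[0,4)$ with $[0,1)$. For $\varepsilon>0$, the barcodes are $\{[-\varepsilon,4),[0,3)\}$ and $\{[-\varepsilon,2),[0,1)\}$. A $W_p$-continuous rule extending $h\mapsto\mathcal M_h$ must therefore, for small $\varepsilon$, put mass close to $1$ on the pair $([-\varepsilon,4),[0,1))$.

## 4. Additive matching diagrams from random grids

In this section, we apply the block function formula of [1] to filtrations determined by a random grid.

### 4.1. Dyadic grids

Let $(\xi_j)_{j\in\mathbb Z}$ be independent fair bits. The *random dyadic grid* is the nested family
$$G_k=2^k\mathbb Z+\sum_{j<k}\xi_j2^j,\qquad k\in\mathbb Z .$$
Each $G_k$ is a uniformly shifted copy of $2^k\mathbb Z$. Almost surely, every bounded set misses $G_k$ for large $k$, and we assume this from now on.

Round both endpoints of an interval up to $G_k$. The intervals with a given rounding form a *cell of level $k$*. They all have the same *trace* $I\cap G_k$, and a nonempty trace determines the cell.

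For $I\neq I'$, take the highest level at which their roundings differ, and write $I\prec I'$ if the rounding of $I$ is lexicographically smaller. This is the classical Morton order. It is a total order extending $\le$, and each cell is a consecutive segment of it.

The *center* $\mu(I)$ is the point of $I\cap G_k$ for the largest $k$ such that this set is nonempty. It is unique, because one of any two consecutive points of $G_k$ belongs to $G_{k+1}$. Also, $I\le I'$ implies $\mu(I)\le\mu(I')$. Otherwise both centers would lie in both intervals, contradicting uniqueness.

### 4.2. The matching $\mathcal A_f$

Given $f\colon V\to U$, let $T=fV$ be its image. Denote by $T^{\le u}$ and $T^{<u}$ the submodules spanned by the bars with center $\le u$ and $<u$. The submodules $V^{\preceq I}$, $V^{\prec I}$, $U^{\preceq J}$ and $U^{\prec J}$ are defined similarly. All of them come from down-closed sets of intervals.

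For a submodule $M\subseteq T$, let $\mathrm{gr}_uM$ be the image of $(M\cap T^{\le u})_u$ in $(T^{\le u}/T^{<u})_u$. Put
$$F^+=\mathrm{gr}_u\,fV^{\preceq I},\quad F^-=\mathrm{gr}_u\,fV^{\prec I},\quad H^+=\mathrm{gr}_u(T\cap U^{\preceq J}),\quad H^-=\mathrm{gr}_u(T\cap U^{\prec J}),$$
and
$$\mathcal A^u_f(I,J)=\dim\frac{F^+\cap H^+}{F^-\cap H^++F^+\cap H^-}=\sum_{\sigma,\sigma'\in\{+,-\}}\sigma\sigma'\dim(F^\sigma\cap H^{\sigma'}).\tag{2}$$
We define $\mathcal A_f(I,J)=\mathcal A_f^{\mu(I\cap J)}(I,J)$ if $I\cap J\ne\emptyset$, and $\mathcal A_f(I,J)=0$ otherwise.

**Proposition 4.1.** *$\mathcal A_f$ is a partial matching. It satisfies $\mathcal A_{f\oplus g}=\mathcal A_f+\mathcal A_g$, and $\mathcal A_h=\mathcal M_h$ if $h$ is bar-to-bar.*

*Proof.* All the subspaces above respect direct sums, which gives additivity. The last claim then follows by evaluating (2) on the three kinds of summands.

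For fixed $u$, summing (2) over all $J$ telescopes to $\dim F^+-\dim F^-$. Let $L=fV^{\preceq I}/fV^{\prec I}$. Let $L^{\le u}$ and $L^{<u}$ be the images in $L$ of $fV^{\preceq I}\cap T^{\le u}$ and $fV^{\preceq I}\cap T^{<u}$. Counting dimensions gives
$$\dim F^+-\dim F^-=\dim (L/L^{<u})_u-\dim (L/L^{\le u})_u .$$
The module $L$ is a quotient of $\kappa_I^{m^V(I)}$, so its structure maps within $I$ are surjective. For $u<u'$ in $I$, we have $L^{\le u}\subseteq L^{<u'}$, and hence $\dim(L/L^{\le u})_u\ge\dim(L/L^{<u'})_{u'}$. The sum of the displayed differences over $u\in I$ is therefore at most $m^V(I)$. This proves $\sum_J\mathcal A_f(I,J)\le m^V(I)$.

For the other inequality, take $L=(T\cap U^{\preceq J})/(T\cap U^{\prec J})$, filtered in the same way. Summing (2) over $I$ gives $\dim L^{\le u}_u-\dim L^{<u}_u$. Now $L$ embeds in $\kappa_J^{m^U(J)}$, so its structure maps within $J$ are injective. Thus $\dim L_u^{\le u}\le\dim L_{u'}^{<u'}$ for $u<u'$ in $J$, and the sum over $u\in J$ is at most $m^U(J)$. ∎

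**Proposition 4.2.** *Let $P,Q$ be cells of level $k$ whose traces intersect. The mass of $\mathcal A_f$ in $P\times Q$ depends only on the isomorphism class of the restriction of $f$ to $G_k$.*

*Proof.* The center $u=\mu(I\cap J)$ lies in $G_k$ and is the same for all $(I,J)\in P\times Q$. Since cells are segments of $\prec$, the sum of (2) over $P\times Q$ telescopes. The result is determined by $f_u$ and by the values at $u$ of
$$V^{\preceq P},\quad V^{\prec P},\quad U^{\preceq Q},\quad U^{\prec Q},\quad T^{\le u},\quad T^{<u}.$$
Each of these has the form $M^S$ with $S$ down-closed. Moreover, whether an interval containing $u$ belongs to $S$ depends only on its trace. Consequently,
$$M^S_u=\sum\ \operatorname{im}(M_a\to M_u)\cap\ker(M_u\to M_b),$$
where the sum runs over the intervals $[a,b)\in S$ containing $u$ with $a,b\in G_k$. This expression involves only the restriction of $M$ to $G_k$. ∎

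### 4.3. Bottleneck stability

**Theorem 4.3.** *Let $f$ and $f'$ be $\varepsilon$-interleaved, and use the same random grid for both. Then, for all $t>0$,*
$$\mathbb P\big(d_B(\mathcal A_f,\mathcal A_{f'})>t\big)\le 8n\varepsilon/t .$$

*Proof.* Choose $k$ with $t/2<2^k\le t$. Except with probability at most $2n\cdot2\varepsilon/2^k$, no endpoint of a bar of $V$ or $U$ lies in $G_k+(0,2\varepsilon]$, and no endpoint of a bar of $V'$ or $U'$ lies in $G_k+(-\varepsilon,\varepsilon]$.

In that case, for $u\in G_k$, both $\psi_{u+\varepsilon}\phi_u$ and $\phi_u\psi_{u-\varepsilon}$ are isomorphisms. Hence so is $\phi_u$. The structure maps of $V'$ and $U'$ from $u$ to $u+\varepsilon$ are isomorphisms too. Therefore $f$ and $f'$ have isomorphic restrictions to $G_k$.

By Proposition 4.2, the diagrams have equal mass in each $P\times Q$ whose traces intersect. We align that mass at cost at most $2^k$. Every other pair $(I,J)$ has $I\cap J\cap G_k=\emptyset$ and can be left out at cost at most $2^{k-1}$. ∎

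The order $\min\{1,n\varepsilon/t\}$ cannot be improved by any construction of this kind.

**Proposition 4.4.** *Let $\mathcal R$ be chosen at random among additive, integer-valued rules. Let $\varepsilon<1/2$ with $8/\varepsilon\in\mathbb N$, and let $\nu\ge1$. There are $\varepsilon$-interleaved $f,f'$ with $n=8\nu$ and*
$$\mathbb P\big(d_B(\mathcal R_f,\mathcal R_{f'})>1/2\big)\ge1-(1-\varepsilon/8)^\nu.$$

*Proof.* Take $\nu$ copies of Example 3.1, translating the $j$-th by $100j$ in time. Choose $\theta_1,\dots,\theta_\nu$ independently and uniformly in $\{0,\varepsilon,\dots,8-\varepsilon\}$. Let $f$ be the sum of the copies at parameters $\theta_j$, and $f'$ the sum at parameters $\theta_j+\varepsilon$.

For each fixed $\mathcal R$, the function $h$ of the $j$-th copy changes on the chosen step with probability at least $\varepsilon/8$. By additivity and the argument for (1), any such change forces $d_B>1/2$. Averaging over $\mathcal R$ shows that some fixed choice of the $\theta_j$ works. ∎

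## 5. Matching diagrams with optimal stability

Theorem 4.3 is informative only when $\varepsilon$ is smaller than $t/n$. The following result has no such restriction and attains the lower bound of Theorem 3.2.

**Theorem 5.1.** *There are an absolute constant $C$ and an isomorphism-invariant randomized rule $f\mapsto\mathcal S_f$ with these properties.*

1. *If $h$ is bar-to-bar, then $\mathcal S_{f\oplus h}$ has the law of $\mathcal S_f+\mathcal M_h$. In particular, $\mathcal S_h=\mathcal M_h$.*
2. *If $f,f'$ are $\varepsilon$-interleaved, there are a coupling of $\mathcal S_f$ and $\mathcal S_{f'}$ and an integer-valued alignment $\gamma$ between them such that*
$$\mathbb E\,N_\gamma(t)\le C\,\frac{\varepsilon}{t}\,n(t/10)\qquad\text{for all }t>0 .$$

**Corollary 5.2.** *The deterministic rule $\overline{\mathcal S}_f=\mathbb E\,\mathcal S_f$ satisfies, for $\varepsilon$-interleaved $f,f'$ and $1<p<\infty$,*
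$$W_p^p(\overline{\mathcal S}_f,\overline{\mathcal S}_{f'})\le \frac{C\,p\,10^{p-1}}{p-1}\;\varepsilon\sum_I|I|^{p-1},$$
*where $I$ ranges over the bars of $V,U,V',U'$. No rule improves this bound by more than a factor depending on $p$. For $p=1$, the bound is $C'\varepsilon\sum_I\log(2+|I|/\varepsilon)$, with $C'$ absolute.*

*Proof.* Use the alignment $\mathbb E\gamma$ and integrate the bound of Theorem 5.1 against $p\,t^{p-1}$. For $p=1$, use $N_\gamma(t)\le n$ when $t\le\varepsilon$. Optimality follows from Theorem 3.2, whose examples satisfy $W_p^p\ge n\varepsilon t^{p-1}/144$. ∎

The idea of the construction is that $f$ may fail to match an individual bar and still match a group of nearby bars with another group. We count these correspondences at every resolution, and realize each one at random at the finest resolution where it appears.

### 5.1. Block functions of boxes

Consider rectangles $P=(a^-,a^+]\times(b^-,b^+]$ and $Q=(c^-,c^+]\times(d^-,d^+]$, and let $\tau\in\mathbb R$. We define three ranks of maps induced by structure maps:
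$$r_f(P\times Q)=\operatorname{rank}\Big[\big(f\mathrm{Ker}_{b^+}V\cap\mathrm{Im}_{c^+}U\cap\mathrm{Ker}_{d^+}U\big)_{a^+}\to\big(U/(f\mathrm{Im}_{a^-}V+f\mathrm{Ker}_{b^-}V+\mathrm{Im}_{c^-}U)\big)_{d^-}\Big],$$
$$z^V_f(P,\tau)=\operatorname{rank}\Big[\big(\mathrm{Ker}_{b^+}V\cap f^{-1}\mathrm{Ker}_\tau U\big)_{a^+}\to\big(V/\mathrm{Im}_{a^-}V\big)_{b^-}\Big],$$
$$z^U_f(Q,\tau)=\operatorname{rank}\Big[\big(\mathrm{Ker}_{d^+}U\big)_{c^+}\to\big(U/(\mathrm{Im}_{c^-}U+f\mathrm{Im}_\tau V)\big)_{d^-}\Big].$$
They are defined when $a^+\le d^-$, $a^+\le b^-$ and $c^+\le d^-$, respectively. All three are additive in $f$. Setting $\tau=\infty$ in the second gives $m^V(P)$, and setting $\tau=-\infty$ in the third gives $m^U(Q)$.

**Example 5.3.** Let $h$ be bar-to-bar. Then $r_h(B)$ is the mass of $\mathcal M_h$ in the box $B=P\times Q$. For $\tau\ge a^+$, the rank $z_h^V(P,\tau)$ counts the bars in $P$ that are unmatched or whose partner dies by time $\tau$. For $\tau\le d^-$, the rank $z_h^U(Q,\tau)$ counts the bars in $Q$ that are unmatched or whose partner is born after $\tau$.

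To *enlarge* an argument means to move the faces of its rectangles outwards, and to raise $\tau$ in $z^V$ or lower it in $z^U$.

**Lemma 5.4.** *As long as they remain defined, the three ranks do not decrease under enlargement. If $f,f'$ are $\varepsilon$-interleaved, each rank for $f$ is at most the corresponding rank for $f'$ with all faces and $\tau$ moved outwards by $\varepsilon$.*

*Proof.* The defining map for the smaller argument factors through the defining map for the larger one. In the first claim, the two outer factors are induced by structure maps. In the second, they are induced by $\phi$ and $\psi$, which respect the relevant submodules by Section 2.1.2. ∎

### 5.2. Comparing consecutive levels

Choose $\upsilon$ uniformly in $[0,1)$ and put $s_k=2^{k+\upsilon}$. Take four independent random dyadic grids, one for each coordinate $a,b,c,d$, and multiply them by $2^\upsilon$. At level $k$, they cut the $(a,b)$-plane into cells $P$ and the $(c,d)$-plane into cells $Q$, all of side $s_k$. The *children* of a cell or box are those of level $k-1$ inside it. We use the following terms.

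- A cell $P$ is *long* if $b^--a^+\ge2s_k$, and a cell $Q$ is long if $d^--c^+\ge2s_k$.
- A box $P\times Q$ is *admissible* if $d^--a^+\ge3s_k$.
- An admissible box is *maximal* if its parent is not admissible.

Children of long cells are long, and children of admissible boxes are admissible. Also, $r_f(P\times Q)\ne0$ forces $b^+>d^-$ and $c^-<a^+$. So, if an admissible box has nonzero rank, both its cells are long.

For a long cell $P$, let $\tau(P)$ be the least point of the $d$-grid of level $k$ that is at least $a^++3s_k$. For a long cell $Q$, let $\tau(Q)$ be the greatest point of the $a$-grid of level $k$ that is at most $d^--3s_k$. We abbreviate $z_f(P)=z^V_f(P,\tau(P))$ and $z_f(Q)=z^U_f(Q,\tau(Q))$.

**Lemma 5.5.** *Let $B$ be admissible and $P$ long, and let $B'$ and $P'$ range over their children. Then*
$$e_f(B):=r_f(B)-\sum_{B'}r_f(B')\ \ge\ 0,\tag{3}$$
$$e_f(P):=z_f(P)-\sum_{P'}\Big(z_f(P')+\sum_{Q':\,P'\times Q'\text{ maximal}}r_f(P'\times Q')\Big)\ \ge\ 0,\tag{4}$$
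$$y_f(P):=z_f(P)+\sum_{Q:\,P\times Q\text{ admissible}}r_f(P\times Q)\ \le\ m^V(P).\tag{5}$$
*The symmetric statements hold for long cells $Q$, and define $e_f(Q)$ and $y_f(Q)$.*

Given $f$ and $f'$, let $\Delta_k$ be their total discrepancy at level $k$:
$$\Delta_k=\sum_{B\text{ admissible}}|r_f-r_{f'}|(B)+\sum_{P\text{ long}}\big(|z_f-z_{f'}|+|m^V-m^{V'}|\big)(P)+\sum_{Q\text{ long}}\big(|z_f-z_{f'}|+|m^U-m^{U'}|\big)(Q).$$

**Lemma 5.6.** *If $f,f'$ are $\varepsilon$-interleaved, then $\mathbb E\Delta_k\le C_0\,\varepsilon\,2^{-k}\,n(2^k)$, with $C_0$ absolute.*

These lemmas are proven in A.2 and A.3.

### 5.3. The matching $\mathcal S_f$

Choose $k_0$ such that $10\cdot2^{k_0}$ is at most the least distance between distinct endpoints of bars of $V$ and $U$. At level $k_0$, we use (3) and (4) with the sums over children omitted. For $k=k_0,k_0+1,\dots$, we perform the following operations.

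1. For each admissible box $B$ of level $k$, create $e_f(B)$ *pair slots* of type $B$. For each long cell $P$ or $Q$, create $e_f(P)$ or $e_f(Q)$ *discard slots* of that type.
2. In each long cell $P$, assign distinct unused bars of $V$ lying in $P$ to all the slots of types $P$ and $P\times Q$, uniformly at random. Independently, do the same with the bars of $U$ in each long cell $Q$.
3. Match the two bars assigned to each pair slot. Bars assigned to discard slots stay unmatched and count as used.

Discard slots withdraw the bars that have no partner, or only a partner with short overlap. They are needed because a small perturbation can turn one of these situations into the other.

Step 2 is always possible. It requires
$$e_f(P)+\sum_Qe_f(P\times Q)=y_f(P)-\sum_{P'}y_f(P')$$
bars in $P$. By induction, exactly $y_f(P)$ bars of $P$ are used after its level, and (5) shows that there are enough. The same applies to $Q$. The process ends once no long cell contains a bar, and its output is $\mathcal S_f$.

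The law of $\mathcal S_f$ does not depend on $k_0$. Indeed, at levels $k\le k_0$, distinct endpoints are more than $5s_k$ apart. An occupied cell is then long and contains copies of a single bar. The box containing a pair of bars $(a,b,c,d)$ is admissible exactly when $a<d$. The faces and thresholds of these cells keep their positions relative to all endpoints as $k$ decreases, so the ranks are constant. Starting lower therefore creates the same initial slots and no further slots up to level $k_0$.

### 5.4. Proof of Theorem 5.1

By Example 5.3, a bar-to-bar summand $h$ contributes slots only at level $k_0$. These reproduce $\mathcal M_h$ and discard its unmatched bars. Since the ranks are additive and copies of a bar are interchangeable, the first claim follows.

For the second claim, choose $k_0$ suitable for the endpoints of $f$ and $f'$ together, and use the same grids for both. We condition on the grids. Put $\Delta_k=0$ for $k<k_0$, and $D_k=\Delta_k+\Delta_{k-1}$. All implicit constants below are absolute.

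**Common slots.** For each type, identify $\min\{e_f,e_{f'}\}$ slots of the two processes and call them *common*. Call the others *odd*. By (3) and (4), there are $O(D_k)$ odd slots at level $k$.

Let $w(P)$ and $w'(P)$ be the numbers of unused bars in a long cell $P$ at the start of its level $k$. Since $w(P)=m^V(P)-\sum_{P'}y_f(P')$, we have
$$\sum_P|w(P)-w'(P)|\le D_k.\tag{6}$$

**The coupling.** We describe it for $V,V'$, and use the same construction independently for $U,U'$. We maintain a partial bijection between the unused bars of $V$ and $V'$, whose elements we call *links*. A link is created inside a cell, so its two ends share a cell at all later levels.

Consider a long cell $P$ of level $k$, and suppose $w(P)\ge w'(P)$. The other case is symmetric.

(i) Add links inside $P$ until all unused bars of $V'$ in $P$ are linked.

(ii) Fill the common slots uniformly at random with bars of $V$. A slot that receives a linked bar receives its partner in the process for $f'$. Call the remaining common slots *bad*. There are at most $w(P)-w'(P)$ of them. Fill them uniformly with remaining bars of $V'$.

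(iii) Fill the odd slots uniformly with remaining bars, and erase every link with a used end.

The assignment for $V'$ in (ii) is uniform. Indeed, its law is invariant under permutations of the unused bars of $V'$ in $P$, as one sees by permuting their partners simultaneously. So both processes have the correct law.

After (iii), the number of unused, unlinked bars in $P$ is at most $2|w(P)-w'(P)|$ plus the number of odd slots filled in $P$. By (6), level $k$ has $O(D_k)$ bad slots and leaves $O(D_k)$ such bars in long cells. Children of long cells are long, so only $O(D_k)$ links are created at level $k+1$. A link created at level $j$ joins bars at distance at most $s_j$, and at distance $0$ if $j=k_0$.

**Aligning common slots.** Align the two points produced by each common pair slot. At level $k$, the cost is at most $s_k$. If the slot is bad on neither side, the cost is the larger length of the two links it uses. Each link is used at most once. Hence the number of these alignments with cost greater than $t$ is
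$$O\Big(\sum_{k:\,s_k>t}(D_k+D_{k-1})\Big).$$

**Aligning odd slots.** Visit the admissible boxes by increasing level. In a box $B$, consider the still unaligned odd pair slots whose types are contained in $B$, and align as many slots of $f$ with slots of $f'$ as possible.

By (3), the process for $f$ has exactly $r_f(B)$ pair slots with types contained in $B$. Therefore exactly $|r_f(B)-r_{f'}(B)|$ slots remain unaligned after visiting $B$. The odd slots of type $B$ all belong to one process, so each new alignment uses a slot left over from a child. Thus level $k$ creates at most $\Delta_{k-1}$ alignments, each of cost at most $s_k$.

If $B$ is maximal, we leave its remaining slots out. There are at most $\Delta_k$ such slots at level $k$. The parent of $B$ is not admissible, so their points satisfy $d-a\le10s_k$, and each costs at most $5s_k$. Every pair slot lies in a maximal box, so this completes the alignment $\gamma$.

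**Conclusion.** We have obtained $N_\gamma(t)=O\big(\sum_{k:\,5s_k>t}\Delta_k\big)$ for all $t>0$. The condition $5s_k>t$ implies $2^k>t/10$. Taking expectations and applying Lemma 5.6 gives
$$\mathbb E N_\gamma(t)=O\Big(\sum_{2^k>t/10}\varepsilon\,2^{-k}n(2^k)\Big)=O\Big(\frac\varepsilon t\,n(t/10)\Big).\qquad∎$$

## 6. Topological quality of subsets in higher degrees

### 6.1. Interpreting the diagrams

Let $X\subseteq Z$ and $X'\subseteq Z'$ be finite subsets of a metric space, with Hausdorff distances $d_H(X,X')\le\delta$ and $d_H(Z,Z')\le\delta$. Choose maps of pairs $(Z,X)\to(Z',X')$ and back that move points by at most $\delta$. The usual contiguity argument [24] shows that they induce a $2\delta$-interleaving between the morphisms $\mathrm{PH}_q(X)\to\mathrm{PH}_q(Z)$ and $\mathrm{PH}_q(X')\to\mathrm{PH}_q(Z')$.

So Theorems 4.3 and 5.1 apply in every degree with $\varepsilon=2\delta$. Taking $X'=Z'=Z$ shows that a $\delta$-dense subset has a diagram close to the identity matching, in the sense of those theorems. This extends the observation in [1] about representative subsets.

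In the other direction, the random choices do not create correspondences unsupported by the morphism. The following result is proven in A.2.

**Proposition 6.1.** *Almost surely, for all $t_1\le t_2$, the number of points $(a,b,c,d)$ of $\mathcal S_f$ for which $[t_1,t_2]$ lies in the middle third of $[a,d]$ is at most the rank of the map $V_{t_1}\to U_{t_2}$ induced by $f$.*

### 6.2. Computation

Suppose that we have the barcodes and the matrix of $f$ in barcode bases, as in [8], with $n$ bars in total. Each quantity in (2) and in Section 5.1 is then obtained by Gaussian elimination. There are at most $n^2$ pairs of bars, and at most $n^2$ occupied boxes per level.

Section 5.3 needs $O(1+\log(L/g))$ levels, where $L$ is the greatest bar length and $g$ is the least distance between distinct endpoints. Given the grids, $\mathcal A_f$ can therefore be computed, and $\mathcal S_f$ sampled, with a number of operations polynomial in $n$ and $\log(L/g)$.

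## 7. Conclusion and future works

In positive degrees, a matching diagram cannot be at once deterministic, integer-valued and continuous. Allowing either random choices or real weights makes stability possible, with optimal Wasserstein exponent $1/p$ for every $1<p<\infty$.

Two questions remain open. The matching $\mathcal A_f$ is fully additive, whereas for $\mathcal S_f$ we have proven additivity only with respect to bar-to-bar summands. We do not know whether a fully additive rule attains the bound of Theorem 5.1. We also do not know whether the logarithm in the case $p=1$ of Corollary 5.2 is necessary.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.3

We realize Example 3.1, on a logarithmic scale, by a solid containing two rooms and two corridors.

**The solid.** Let $\Lambda$ be large and $R=\Lambda^{12}$. For $(\alpha,\beta)$ as in Example 3.1, let $\varrho_\theta$ be the step function on $[0,15R]$ with five steps of length $3R$ and heights
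$$\Lambda^{\alpha},\quad\Lambda^{10+\beta},\quad1,\quad\Lambda^{10},\quad0,$$
taking the smaller value at each jump. Define the compact set
$$Y_\theta=\{(\zeta,\eta)\in[0,15R]\times\mathbb R^q:\ \varrho_\theta(\zeta)\le\|\eta\|_\infty\le R\}.$$
Then $Y_\theta\subseteq Y_0=Y_8$. The second and fourth steps are the rooms.

Let $Y_\theta^r$ be the closed $r$-neighborhood for the maximum norm. Its complement consists of the exterior of a box and the tube
$$\|\eta\|_\infty+r<\min_{|\zeta'-\zeta|\le r}\varrho_\theta(\zeta').$$
The components of this tube correspond to maximal runs of consecutive steps of height greater than $r$. A run is connected to the exterior exactly when it contains the first step.

By Alexander duality, $H_q(Y^r_\theta)$ is naturally the space of locally constant functions on the complement that vanish on the exterior. Record such a function by its values on the two rooms, with basis $e_1,e_2$. Then $e_1+e_2$ appears at $r=\Lambda^\alpha$, and $e_2$ at $r=1$. The classes $e_1$ and $e_2$ vanish at $\Lambda^{10+\beta}$ and $\Lambda^{10}$. In the variable $\log_\Lambda r$, this module is $V(\alpha,\beta)$.

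**The point clouds.** Put $\delta=\Lambda^{-2}$ and $Z_0=Y_0\cap\delta\mathbb Z^{q+1}$. Obtain $X_\theta$ from $Z_0$ by pushing each point with $\|\eta\|_\infty<\varrho_\theta(\zeta)$ radially in $\eta$ until equality holds. Let $Z_\theta=Z_0\cup X_\theta$. The points move at bounded speed, and $X_\theta=Z_\theta=Z_0$ for $\theta=0,8$. Since $Y_\theta$ is a union of unit cubes, $X_\theta$ is $\delta$-dense in $Y_\theta$ and $Z_\theta$ is $\delta$-dense in $Y_0$, for the maximum norm.

For that norm, the Vietoris–Rips complex at scale $2r$ is the nerve of the cubes of radius $r$. By the functorial nerve theorem for finite closed convex covers [25], its homology is naturally that of their union. The Euclidean and maximum norms differ by a factor of at most $\sqrt{q+1}$. Hence $\mathrm{PH}_q(X_\theta)$ and $H_q(Y_\theta^r)$ are interleaved by maps taking $r$ to at most $\lambda(r+\delta)$, where $\lambda=2\sqrt{q+1}$.

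Use the variable $\ell(r)=\log_\Lambda(r+\delta)$, and fix $\Lambda$ with $\log_\Lambda(2\lambda+2)\le1/10$. The interleaving has size at most $\log_\Lambda(\lambda+1)$, and $|\ell(\Lambda^v)-v|\le\log_\Lambda2$ for $v\ge-1$. By algebraic stability [3], the barcode of $\mathrm{PH}_q(X_\theta)$ in this variable is within bottleneck distance $1/10$ of $\{I_\theta,K_\theta\}$. Likewise, that of $\mathrm{PH}_q(Z_\theta)$ is within $1/10$ of $\{I_0,K_0\}$.

**The lower bound.** Let $x_\theta$ be the pair formed by the unique bar of $X_\theta$ near $I_\theta$ and the unique bar of $Z_\theta$ near $I_0$. Put $h(\theta)=\mathcal M_\theta(x_\theta)$, so that $h(0)=1$ and $h(8)=0$.

If $|\theta-\theta'|\le1/10$, every pair of bars at $\theta'$ other than $x_{\theta'}$ is at distance at least $1/2$ from $x_\theta$ in the variable $\ell$. Leaving $x_\theta$ out also costs at least $1/2$. Since $\ell$ is Lipschitz on $[0,\infty)$, there is $c_0>0$ such that every alignment satisfies $N_\gamma(c_0)\ge|h(\theta)-h(\theta')|$ in the original variable. Both claims now follow as in Theorem 3.2, with $c=c_0/9$. ∎

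### A.2. Proofs of Lemma 5.5 and Proposition 6.1

Each rank in Section 5.1 is the rank of a pairing between *vectors*, the elements of the source, and *covectors*, the linear forms on the target. We repeatedly use that the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

The zero blocks come from the following observation. Suppose two boxes $B_i,B_j$ satisfy $a_i^+\le d_j^-$.

> $(*)$ If $x_i^+\le x_j^-$ for one of the coordinates $x\in\{a,b,c,d\}$, then the covectors of $B_j$ annihilate the vectors of $B_i$.

Indeed, a vector of $B_i$ belongs to each of $f\mathrm{Im}_{a_i^+}V$, $f\mathrm{Ker}_{b_i^+}V$, $\mathrm{Im}_{c_i^+}U$ and $\mathrm{Ker}_{d_i^+}U$. In the first three cases it lies in the denominator for $B_j$, and in the fourth it is zero at time $d_j^-$.

**Proof of (3).** Vectors of a child push forward to vectors of $B$, and its covectors pull back to covectors of $B$. Order the children lexicographically. By $(*)$, their joint pairing is block triangular, with diagonal ranks $r_f(B')$.

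**Proof of (4) and (5).** Consider the terms subtracted in (4), or the terms of $y_f(P)$ in (5). Each concerns a cell $P'$, which is a child of $P$ in the first case and $P$ itself in the second. We mark the faces of its cells with primes.

For a term $r_f(P'\times Q')$, lift its vectors to $(\mathrm{Ker}_{b'^+}V)_{a'^+}$ and compose its covectors with $f$. All vectors now live in $V$ at times at most $a^+$. By length and admissibility, all covectors live at times at least $a^+$. Move them all to time $a^+$.

The vectors lie in $(\mathrm{Ker}_{b^+}V)_{a^+}$. The covectors vanish on $(\mathrm{Im}_{a^-}V+\mathrm{Ker}_{b^-}V)_{a^+}$, which is the kernel of $V_{a^+}\to(V/\mathrm{Im}_{a^-}V)_{b^-}$. Therefore the joint pairing has rank at most $m^V(P)$.

In the case of (4), the vectors also lie in $f^{-1}\mathrm{Ker}_{\tau(P)}U$. This holds because $\tau(P')\le\tau(P)$, and because maximality of $P'\times Q'$ gives $d'^+\le\tau(P)$. So in that case the rank is at most $z_f(P)$.

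Order the terms lexicographically by $P'$. For fixed $P'$, put $z_f(P')$ first and order the boxes lexicographically by $Q'$. A later covector annihilates an earlier vector in each of the three possible cases:

- If the cells $P'$ differ, the vector lies in $\mathrm{Im}_{a'^-}V$ or $\mathrm{Ker}_{b'^-}V$ for the later cell, and the covector vanishes there.
- If the vector belongs to $z_f(P')$ and the covector to $P'\times Q'$, the image of the vector dies by time $\tau(P')\le d'^-$.
- If both belong to boxes, we apply $(*)$.

This proves (4) and (5). For later use, notice that the same argument gives
$$\sum_Qr_f(P\times Q)\le m^V(P)\tag{7}$$
for any rectangle $P$ with $a^+\le b^-$, where $Q$ ranges over the cells of any rectangular grid that satisfy $d^-\ge a^+$.

**The statements for $Q$.** Move all vectors and covectors to $U_{d^-}$, which length and admissibility again permit. The vectors lie in $(\mathrm{Im}_{c^+}U\cap\mathrm{Ker}_{d^+}U)_{d^-}$, the image of $(\mathrm{Ker}_{d^+}U)_{c^+}$. The covectors vanish on $\mathrm{Im}_{c^-}U$. Hence the joint rank is at most $m^U(Q)$.

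For the analogue of (4), the covectors also vanish on $f\mathrm{Im}_{\tau(Q)}V$, since $\tau(Q')\ge\tau(Q)$ and maximality gives $a'^-\ge\tau(Q)$. The joint rank is then at most $z_f(Q)$.

Order the terms by $Q'$ and then by $P'$, placing $z_f(Q')$ last. For different cells $Q'$, triangularity follows from the $c$ and $d$ cases in the proof of $(*)$. For two boxes, it follows from $(*)$. Finally, a vector of an admissible box $P'\times Q'$ lies in $f\mathrm{Im}_{\tau(Q')}V$, so the covectors of $z_f(Q')$ annihilate it. ∎

**Proof of Proposition 6.1.** A point counted in the proposition comes from a slot whose type has side at most $(d-a)/3$. That type therefore satisfies $a^+\le t_1\le t_2\le d^-$. Among these types, take those that are maximal under inclusion. They are disjoint and, by (3), the number of points is at most the sum of their ranks $r_f$.

Compare two of these boxes lexicographically through their ancestors at the highest level where the ancestors differ. The earlier box then lies below the later one in some coordinate. By $(*)$, their joint pairing is block triangular. It factors through the pairing of $(fV)_{t_1}$ with the linear forms on $U_{t_2}$, which proves the bound. ∎

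### A.3. Proof of Lemma 5.6

Put $S=2^k$. The side $s=s_k$ has density at most $2/S$ on $[S,2S)$.

We first prove a general estimate. Let $\Omega\subseteq\mathbb R^j$. For $x\in\Omega$ and $s\le2S$, let $\Phi(x,s)$ and $\Phi'(x,s)$ be nonnegative measurable functions, nondecreasing in $s$ and zero for $s\le0$. Suppose that
$$\Phi(x,s-2\varepsilon)\le\Phi'(x,s)\quad\text{and}\quad\Phi'(x,s-2\varepsilon)\le\Phi(x,s).$$
Writing $\Psi=\Phi+\Phi'$, we have $|\Phi-\Phi'|(x,s)\le\Psi(x,s)-\Psi(x,s-2\varepsilon)$. Hence
$$\int_S^{2S}|\Phi-\Phi'|(x,s)\,ds\le\int_{2S-2\varepsilon}^{2S}\Psi(x,s)\,ds\le2\varepsilon\,\Psi(x,2S).$$
Given $s$, the centers of the grid cubes in any $j$ of the four coordinates form a uniformly shifted lattice of density $s^{-j}\le S^{-j}$. Here we use the independence of the four grids. Therefore
$$\mathbb E\sum_{\text{centers }x\in\Omega}|\Phi-\Phi'|(x,s)\le\frac{4\varepsilon}{S^{j+1}}\int_\Omega\Psi(x,2S)\,dx.\tag{8}$$

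We apply (8) to each part of $\Delta_k$. Write $P(x,s)$ and $Q(x,s)$ for the squares of side $s$ centered at $(x_a,x_b)$ and $(x_c,x_d)$. In each case, $\Phi'$ is the same function for $f'$. The ranks are defined for all $0<s\le2S$ on the stated region, so Lemma 5.4 gives the hypotheses. It remains to show that the integral in (8) is $O(S^jn(S))$.

*The terms $m^V$.* Take $\Phi=m^V(P(x,s))$ and $\Omega_2=\{x_b-x_a\ge3S\}$, which contains the centers of all long cells. For $x\in\Omega_2$, every bar in $P(x,2S)$ is longer than $S$. Each bar is counted for a set of centers of area at most $4S^2$. The integral is thus at most $4S^2n(S)$.

*The terms $z^V$.* Take $\Phi=z_f^V(P(x,s),x_d+s/2)$. A long cell $P$ corresponds to the grid cube $P\times(\tau(P)-s,\tau(P)]$, whose center lies in
$$\Omega_3=\{x_b-x_a\ge3S,\ \ 3S\le x_d-x_a\le8S\}.$$
Since $z^V\le m^V$, the integral is at most $5S\cdot4S^2n(S)$.

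*The terms $m^U$ and $z^U$.* These are symmetric, with $\Phi=z_f^U(Q(x,s),x_a-s/2)$ in the second case.

*The terms $r$.* Take $\Phi=r_f(P(x,s)\times Q(x,s))$. Every admissible box with nonzero rank for $f$ or $f'$ has its center in
$$\Omega_4=\{x_b-x_a\ge3S,\ \ x_d-x_a\ge4S\}.$$
Fix $(x_a,x_b)$, and integrate over $(x_c,x_d)$ by averaging over the translates of the lattice $(2S\mathbb Z)^2$. By (7), the integral of $\Phi(x,2S)$ over these two coordinates is at most $4S^2\,m^V(P(x,2S))$. The same holds for $\Phi'$. The first case then bounds the whole integral by $16S^4n(S)$.

Adding these estimates gives $\mathbb E\Delta_k=O(\varepsilon\,n(S)/S)$. ∎
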